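# Forecasting a Dynamic Structure for High Dimensional Covariance Matrices without a Single Index or Observed Factors

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the model of Guo, Box and Zhang (2017), today's factor loadings are unknown functions of yesterday's factors. The factors are observed and act through one linear index. We show that a large cross-section can replace both restrictions, and we determine how large it must be. Let the loadings of $p$ assets be $s$-smooth functions of a $d$-dimensional state, itself an unknown $r$-smooth function of $q$ lagged factors. With $n$ observations, the minimax rate for forecasting the next loading space is
$$n^{-s/(2s+d)}+(np)^{-r/(2r+q)}+n^{-r/q}$$
when the factors are observed. When only returns are observed and the model is invertible, the middle term becomes $p^{-1/2}$. The bounds match for every $p$, apart from a logarithmic factor in the last term. The state need not be identified, and the errors may be heavy-tailed GARCH processes. The results extend to the inverse covariance matrix and to portfolio weights.

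**SHORT TITLE:** Dynamic Covariance without an Index.

## 1 Introduction

Portfolio allocation among many assets requires the inverse of a large covariance matrix, and a factor model is the usual way to estimate it. Fan, Fan and Lv (2008) studied observed factors with constant loadings, and Fan, Liao and Mincheva (2013) removed the need to observe the factors. Loadings change over time, however, and an investor needs their value in the next period.

Guo, Box and Zhang (2017), hereafter GBZ, met this need by making the loadings at time $t$ unknown functions of $X_{t-1}^T\beta$, where $X_{t-1}$ holds yesterday's observed factors. They adopted the single index to escape the curse of dimensionality, and obtained the univariate rate $n^{-2/5}$ up to a logarithm. They also found that $\beta$ is estimated faster than root-$n$ when the number of assets diverges. This finding raises a larger question. If many assets respond to one state, can they reveal how that state depends on the factors, and even stand in for the factors, so that neither restriction is needed?

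Existing work does not settle this. Ke, Lian and Zhang (2022) and Yang, Lian and Zhang (2023) put further structure on the loadings of observed factors. Wang *et al.* (2021) and Pelger and Xiong (2022) allow latent factors, but condition on an observed variable. Barigozzi and Massacci (2024) allow a latent state with finitely many values. Feng (2023) reconstructs a nonlinear factor structure within the sample, by smoothing over all the latent variables. Zhang, Talebi and Li (2024) learn latent dynamics from high dimensional observations when the system is linear.

We consider the model
$$Y_t=g(Z_t)+\Phi(Z_t)X_t+\epsilon_t,\qquad Z_t=\psi(X_{t-1}),\tag{1.1}$$
where $Y_t\in\mathbb R^p$, $X_t\in\mathcal X=[-1,1]^q$ and $Z_t\in\mathcal Z=[-1,1]^d$. The functions $g$ and $\Phi$ are unknown and have smoothness $s\ge1$. The map $\psi$ is unknown and has smoothness $r\ge1$. After rescaling, GBZ is the case of a linear $\psi$ with $d=1$. As there, the errors $\epsilon_{kt}=\sigma_{kt}\eta_{kt}$ satisfy
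$$\sigma_{kt}^2=\alpha_{k0}+\sum_{i=1}^l(\alpha_{ki}\epsilon_{k,t-i}^2+\gamma_{ki}\sigma_{k,t-i}^2).\tag{1.2}$$
In **Case O** we observe $Y_1,\dots,Y_n$ and $X_0,\dots,X_n$. In **Case L** the factors are latent, and we observe only $Y_1,\dots,Y_n$.

Let $\mathcal F_n$ be generated by the factors and errors up to time $n$. Put $\mu=E(Y_{n+1}|\mathcal F_n)$ and
$$\Sigma=\operatorname{cov}(Y_{n+1}|\mathcal F_n)=\Phi(Z_{n+1})\Sigma_x\Phi(Z_{n+1})^T+\Sigma_0,$$
where $\Sigma_x=\operatorname{cov}(X_{n+1}|\mathcal F_n)$ and $\Sigma_0=\operatorname{diag}(\sigma_{k,n+1}^2)$. Let $P$ be the projection on the columns of $\Phi(Z_{n+1})$, and let $a=(I-P)\mu$ be the vector of pricing errors. Up to a relative error of order $1/p$, the matrix $\Sigma^{-1}$ and Markowitz's weights depend only on $P$, $a$ and $\Sigma_0$. These are our targets, and we do not model $\Sigma_x$.

Write $\delta_0=n^{-s/(2s+d)}$ for the rate that applies when the factors and the state are both observed. We prove that the minimax forecasting rate is
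$$\delta_*=\begin{cases}\delta_0+(np)^{-r/(2r+q)}+n^{-r/q}&\text{in Case O},\\ \delta_0+p^{-1/2}+n^{-r/q}&\text{in Case L}.\end{cases}\tag{1.3}$$
More precisely, $\delta_*$ is a lower bound, and our upper bound $\delta$ is (1.3) with $n^{-r/q}$ replaced by $(n/\log^2n)^{-r/q}$.

For a single response, rates for composite functions are due to Juditsky, Lepski and Tsybakov (2009) and Baraud and Birgé (2014). The gain from sharing $\psi$ resembles that in multi-task learning (Tripuraneni, Jordan and Jin, 2020). The floor $n^{-r/q}$ resembles the one that Cai and Yuan (2011) found for a common design. To our knowledge, neither line of (1.3) was known.

The main difficulty is in Case L. The state may be unidentified, so we cannot estimate it first and then smooth. A fitted model may also have far more parameters than there are dates, together with a freely chosen factor path. We show that a good fit in the sample nevertheless forces a good forecast, at a cost that does not depend on $p$.

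Section 2 describes the estimator, and Section 3 gives the upper and lower bounds. Section 4 gives a closed-form algorithm for Case O. Section 5 treats portfolios. Conditions and proofs are in the appendix.

## 2 Estimation procedure

We write $|v|$ for the Euclidean norm, $|v|_p=|v|/\sqrt p$ and $\langle u,v\rangle_p=u^Tv/p$. The operator and Frobenius norms are $\|\cdot\|$ and $\|\cdot\|_F$. The constants in Appendix A, including $M$ and $\lambda$, are treated as known. Put $\Psi=(g,\Phi)$, $\theta=(\Psi,\psi)$, $N=\lfloor n/2\rfloor$ and
$$m_\theta(x,x')=g(\psi(x))+\Phi(\psi(x))x'.$$

### 2.1 Estimation of $g$, $\Phi$ and $\psi$

Let $\Theta$ consist of the $\theta$ satisfying (A1) and (A2), and also (A4) in Case L. Measure distance in $\Theta$ by the largest supremum distance between corresponding entries. Let $\Theta_n$ be a maximal $\delta$-separated subset, and let $\mathcal X_p=\mathcal X\cap p^{-1/2}\mathbb Z^q$.

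Let $\ell$ be the loss of Huber (1964), equal to $v^2/2$ for $|v|\le\tau$ and to $\tau|v|-\tau^2/2$ otherwise. We take $\tau=b+u_0$, with $b=2(q+1)M$ and $u_0^2=8lM/(1-\lambda)$. Minimise
$$\sum_{t=1}^N\sum_{k=1}^p\ell\big(Y_{kt}-m_{\theta,k}(x_{t-1},x_t)\big)\tag{2.1}$$
over $\theta\in\Theta_n$. In Case O we set $x_t=X_t$. In Case L we also minimise over $x_0,\dots,x_N\in\mathcal X_p$. Denote the minimiser by $\hat\theta,\hat x_0,\dots,\hat x_N$.

### 2.2 Estimation of the next state

Let $\rho=\lambda^{1/(2l)}$ and $L=\lceil\log n/\log(1/\rho)\rceil$, and suppose that $n-L>N$. In Case O put $\hat x_t=X_t$. In Case L let $\hat x_{n-L},\dots,\hat x_n\in\mathcal X_p$ minimise
$$\sum_{t=n-L+1}^n\rho^{n-t}\,|Y_t-m_{\hat\theta}(x_{t-1},x_t)|_p^2.\tag{2.2}$$
This is a discounted moving horizon estimator, as used in control theory for known systems (Knüfer and Müller, 2018).

From now on, $\hat\Psi=(\hat g,\hat\Phi)$ denotes the fitted functions evaluated at $\hat\psi(\hat x_n)$. Let $\hat P$ be the projection on the columns of $\hat\Phi$, and let $\hat a=(I-\hat P)\hat g$.

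### 2.3 Estimation of $\Sigma_0$

Put $\hat m_t=m_{\hat\theta}(\hat x_{t-1},\hat x_t)$ and $\hat\epsilon_t=Y_t-\hat m_t$. Let $\hat\Gamma_k$ be the sample version of the moments in (B2), computed from $\hat\epsilon_{k1},\dots,\hat\epsilon_{kN}$. Let $\hat\vartheta_k$ be the projection of $T(\hat\Gamma_k)$ on the parameter set $\Lambda$ of (B1).

Solving (1.2) gives $\sigma_{k,n+1}^2=c_0(\vartheta_k)+\sum_{j\ge1}c_j(\vartheta_k)\epsilon_{k,n+1-j}^2$ for known functions $c_j$. We use
$$\hat\sigma_k^2=c_0(\hat\vartheta_k)+\sum_{j=1}^Lc_j(\hat\vartheta_k)\hat\epsilon_{k,n+1-j}^2 .$$

## 3 Asymptotic properties

Throughout, $c$ and $C$ are positive constants that depend only on the constants in Appendix A. In particular they do not depend on $n$ or $p$.

**Theorem 1.** *Assume (A1)–(A3) and (B1), and also (A4) in Case L. Then, for every $p$,*
$$E\big\{\|\hat P-P\|_F^2+|\hat a-a|_p^2\big\}\le C\delta^2 .$$
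*In Case O we also have $E\,p^{-1}\|\hat\Psi-\Psi(Z_{n+1})\|_F^2\le C\delta^2$.*

**Theorem 2.** *Let $M$ be sufficiently large and $p\ge q+1$.*

*(I) In either case, for every forecast $\tilde P$ there is a model satisfying the assumptions of Theorem 1 in which*
$$\Pr\{\|\tilde P-P\|_F\ge c\delta_*\}\ge c.$$
*The factors in this model are i.i.d. uniform and the errors are standard normal.*

*(II) In Case L, (A4) cannot be dropped. There is a model with $q=d=1$ that satisfies the other assumptions, in which every forecast has $\Pr\{\|\tilde P-P\|_F\ge c\}\ge1/4$. This holds for every $n$, even if $\theta$ is known.*

**Remark 1.** Take $s=r=2$ and $d=1$, so that $\delta_0=n^{-2/5}$ is the rate of GBZ. In Case O with $q\le4$, this rate is attainable without an index restriction if and only if $p$ is at least of order $n^{(q-1)/5}$. For $q=5$ the same holds up to a logarithm, and for $q\ge6$ no number of assets is enough. With the three Fama–French factors, about $n^{2/5}$ assets therefore do the work of the single index. With a fixed number of assets the best rate would be $n^{-2/7}$.

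**Remark 2.** In Case L with $q\le4$, the same rate is attainable from returns alone if and only if $p$ is at least of order $n^{4/5}$. If $\psi$ is linear we may take $r$ as large as we wish. The rate is then $\delta_0+p^{-1/2}$ for any fixed number of latent factors.

**Remark 3.** Theorem 1 does not require different states to have different loading spaces, or $\psi$ to be identified. It holds uniformly over models whose loadings vary strongly, weakly or not at all. Condition (A4) asks only that someone who knew $\theta$ could recover the factors stably from past noiseless returns.

## 4 Computational algorithm

Problem (2.2) is a shortest path problem, which dynamic programming solves in $O(Lp^{q+1})$ operations. Problem (2.1) is a global search, and we do not claim that it can be solved in polynomial time. In Case O with somewhat more assets, a reduced rank regression attains the rate $\delta_0$ with no iteration and no initial value.

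**(Step 1)** Divide $\mathcal X$ into $K^q$ equal cubes, where $K=\lceil\delta_0^{-1/r}\rceil$. Let $\mathbf e(x)$ be an orthonormal basis of the piecewise polynomials of degree $\lceil r\rceil-1$, with each element supported on one cube. Put $W_t=\mathbf e(X_{t-1})\otimes(1,X_t^T)^T$ and $W=(W_1,\dots,W_N)$.

**(Step 2)** Regress $Y_t$ on $W_t$ for $t\le N$. Keep the leading $R=\lceil n\delta_0^2\rceil$ singular components of the $p\times N$ matrix of fitted values, and write the result as $\tilde BW$. The forecast is $\tilde\Psi=\tilde B\{\mathbf e(X_n)\otimes I_{q+1}\}$.

**Theorem 3.** *In Case O assume (A1)–(A3) and (B1), and let $X_t$ have a density between $1/M$ and $M$ on $\mathcal X$. If $r\le s$, $q/r<(2s+d)/s$ and $p\ge K^q\log^2n$, then*
$$p^{-1}\|\tilde\Psi-\Psi(Z_{n+1})\|_F^2=O_P(\delta_0^2).$$

In the setting of Remark 1, this covers $q\le4$ once $p$ is at least a constant multiple of $n^{q/5}\log^2n$.

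## 5 Portfolio allocation

The optimal weights are
$$w=\Sigma^{-1}A(A^T\Sigma^{-1}A)^{-1}e.$$
For the minimum variance portfolio, $A=\mathbf 1$ and $e=1$. For a fixed target return $\mu_0$, $A=(\mathbf 1,\mu)$ and $e=(1,\mu_0)^T$. Define
$$\Omega(H,\Phi)=H-H\Phi(\Phi^TH\Phi)^{-1}\Phi^TH,\qquad \hat\Omega=\Omega(\hat H,\hat\Phi),\qquad \hat H=\operatorname{diag}(\hat\sigma_k^{-2}).$$
Let $\hat w$ be $w$ with $\hat\Omega$ in place of $\Sigma^{-1}$ and $\hat g$ in place of $\mu$.

We use the norm $\|\Omega\|_*=\max\{|\Omega v|_p:\|v\|_\infty\le1\}$. The weights are of order $1/p$, so $p|\hat w-w|_p$ is their relative error. It also bounds $\sum_k|\hat w_k-w_k|$.

**Theorem 4.** *(I) Under the assumptions of Theorem 1, (B2) and (C1), as $n,p\to\infty$,*
$$\|\hat\Omega-\Sigma^{-1}\|_*+p|\hat w-w|_p=O_P(\delta+1/p).$$

*(II) If $p\delta_*\ge C$, the lower bound in Theorem 2(I) also holds for forecasts of $\Sigma^{-1}$ in $\|\cdot\|_*$, and for forecasts of the minimum variance weights in $p|\cdot|_p$.*

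*(III) In Case L, for $M$ sufficiently large and $p\ge C$, there is a model satisfying the assumptions of Theorem 1 with the following property. Let $w$ be the minimum variance portfolio. For every $n$, every portfolio $\tilde w$ with $\mathbf 1^T\tilde w=1$ that is computed from the returns and the true $\theta$ satisfies*
$$\Pr\{\tilde w^T\Sigma\tilde w\ge(1+c)\,w^T\Sigma w\}\ge1/2.$$

With many assets, therefore, observing the factors does not improve the rate for the weights, but it can remove a fixed fraction of the risk. Without the factors, the next state is known only to within $p^{-1/2}$. The resulting hedging error has variance of order $1/p$, the same order as the minimum variance.

# APPENDIX

## Appendix A: Regularity conditions

Fix integers $1\le d\le q$ and $l\ge1$, and real numbers $s,r,M\ge1$, $\nu>4$ and $\lambda\in(0,1)$. A function is *$s$-smooth* if its partial derivatives up to order $\lceil s\rceil-1$ are bounded by $M$, and those of that order are Hölder with exponent $s-\lceil s\rceil+1$ and constant $M$.

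**Assumption A1.** Each entry of $\Psi$ is $s$-smooth on $\mathcal Z$. Each component of $\psi:\mathcal X\to\mathcal Z$ is $r$-smooth.

**Assumption A2.** $\Phi(z)^T\Phi(z)\succeq(p/M)I$ for all $z\in\mathcal Z$.

**Assumption A3.** The process $\{X_t\}$ is strictly stationary, with strong mixing coefficients $\alpha(j)\le M\lambda^j$. Also, $\operatorname{cov}(X_{t+1}|X_i,i\le t)\succeq I/M$.

**Assumption A4 (invertibility).** For all $j\ge1$ and all paths $x_0,\dots,x_j$ and $x_0',\dots,x_j'$ in $\mathcal X$,
$$|x_j-x_j'|^2\le M\lambda^j+M\sum_{t=1}^j\lambda^{j-t}\,|m_\theta(x_{t-1},x_t)-m_\theta(x_{t-1}',x_t')|_p^2 .$$

**Assumption B1.** The $p$ error series are stationary causal solutions of (1.2), independent of each other and of $\{X_t\}$. For each $k$, the $\eta_{kt}$ are i.i.d. and symmetric with unit variance, and $E|\epsilon_{kt}|^\nu\le M$. The vector $\vartheta_k$ of coefficients in (1.2) lies in the set $\Lambda$ on which $1/M\le\alpha_{k0}\le M$ and the other coefficients are nonnegative with sum at most $\lambda$.

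**Assumption B2.** We have $\nu>12$, and $\vartheta_k=T(\Gamma_k)$ for a known $M$-Lipschitz map $T$. Here $\Gamma_k$ consists of $E\epsilon_{kt}^2$ and $E\epsilon_{kt}^2\epsilon_{k,t-j}^2$ for $0\le j\le2l$.

**Assumption C1.** For all $z$, the smallest singular value of $(\mathbf 1,\Phi(z))$ is at least $\sqrt{p/M}$. If a target return is imposed, the same holds for $(\mathbf 1,g(z),\Phi(z))$.

Assumption (A4) is a nonlinear version of invertibility for a moving average. In control theory it is called incremental detectability (Sontag and Wang, 1997). Given (A1) and (A2), it holds with a larger $M$ in each of the following situations.

1. Fixed portfolios replicate the factors: $U^T\Phi(z)=I$ and $U^Tg(z)$ is constant, for some $U$ with $\|U\|\le C/\sqrt p$. Then $|x_j-x_j'|$ is bounded by a multiple of the last difference of common components. The simulation design of GBZ is of this type.
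2. The same holds, except that $x\mapsto U^Tg(\psi(x))$ is only Lipschitz with constant less than $\sqrt\lambda$. Iterating the one-step bound gives (A4).
3. The common component reveals the state: $|m_\theta(x_0,x_1)-m_\theta(x_0',x_1')|_p\ge c|\psi(x_0)-\psi(x_0')|$. Then (A2) bounds $|x_1-x_1'|$.

For $l=1$, a map $T$ as in (B2) is given by Kristensen and Linton (2006), provided that $\alpha_{k1}$ and $\operatorname{var}(\eta_{kt}^2)$ are bounded away from zero. Unlike GBZ, we assume symmetric innovations and independent error series. Theorem 1 does not need their Markov property, their density conditions or their upper bound on $p$.

## Appendix B: Proof of Theorem 1

The losses are bounded, so we may assume that $n$ is large and $\delta\le1$. Let $\theta_0$ be the true parameter and $m_t=m_{\theta_0}(X_{t-1},X_t)$. By (A1), each entry of $m_\theta(x,x')$ is bounded by $b/2$ and is $C$-Lipschitz in $(x,x')$ and in $\theta$. By (B1), given the absolute values of all the errors, their signs are independent and uniform.

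We use the entropy bound of Kolmogorov and Tikhomirov (1961). It states that a $u$-separated set of $s$-smooth functions on a $d$-dimensional cube has log-cardinality at most $Cu^{-d/s}$.

For a $p\times N$ array $F$, put $\mathcal R(F)=\sum_{k,t}\{\ell(\epsilon_{kt}-F_{kt})-\ell(\epsilon_{kt})\}$.

**Lemma B.1.** *There are constants $\kappa,c_1>0$ such that, for every fixed $F$ with entries bounded by $b$,*
$$E\mathcal R(F)\le\|F\|_F^2/2,\qquad Ee^{-\kappa\mathcal R(F)}\le e^{-2c_1\|F\|_F^2}.$$

**Proof of Lemma B.1.** The first bound holds because $\ell'$ is odd and $1$-Lipschitz.

For the second, we first control runs of large errors. Drop the index $k$ and let $V_t=\sum_{i=0}^{l-1}(\epsilon_{t-i}^2+\sigma_{t-i}^2)$. Induction in (1.2) gives
$$E(\sigma_{t+j}^2|\mathcal F_t)\le M/(1-\lambda)+\lambda^{j/l}V_t.$$
Hence $EV_t\le u_0^2/4$, and there is a constant $j_0$ such that $E(V_{t+j}|\mathcal F_t)\le(u_0^2+V_t)/4$ for $j\ge j_0$. On $\{V_t>u_0^2\}$ this last bound is at most $V_t/2$.

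For dates $t_1<\dots<t_i$ that are at least $j_0$ apart, successive conditioning gives
$$\Pr(V_{t_1},\dots,V_{t_i}>u_0^2)\le u_0^{-2}2^{-(i-1)}EV_{t_1}\le2^{-i}.$$
Any set of dates has such a subset containing at least a fraction $1/j_0$ of its elements. Put $I_{kt}=1\{|\epsilon_{kt}|>u_0\}$ and $\pi_0=2^{-1/j_0}$. By independence across $k$, we obtain $E\prod_{(k,t)\in S}I_{kt}\le\pi_0^{|S|}$ for every set $S$.

Now let $y_{kt}\in[0,1]$. Write $e^{-y(1-I)}=e^{-y}+(1-e^{-y})I$ and expand the product. This gives
$$E\exp\Big\{-\sum y_{kt}(1-I_{kt})\Big\}\le\prod\{1-(1-\pi_0)(1-e^{-y_{kt}})\}\le\exp\Big\{-\frac{1-\pi_0}2\sum y_{kt}\Big\}.$$
Since $\ell$ is convex, and quadratic on $[-\tau,\tau]$,
$$\mathcal R(F)\ge-\sum\ell'(\epsilon_{kt})F_{kt}+\tfrac12\sum F_{kt}^2(1-I_{kt}).$$
Apply Hoeffding's lemma to the signs, and then the previous bound with $y_{kt}=\kappa F_{kt}^2/2$. We get
$$Ee^{-\kappa\mathcal R(F)}\le\exp\big[\{\kappa^2\tau^2/2-(1-\pi_0)\kappa/4\}\|F\|_F^2\big].$$
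The choice $\kappa=(1-\pi_0)/(4\tau^2)$ completes the proof. ∎

The next lemma uses the argument of Barron and Cover (1991). Invertibility makes the latent path cost only a constant per date.

**Lemma B.2.** $E\,N^{-1}\sum_{t=1}^N|\hat m_t-m_t|_p^2\le C\delta^2$.

**Proof of Lemma B.2.** Condition on $\{X_t\}$. Each candidate $(\theta,x)$ in (2.1) gives an array $F$ with columns $m_\theta(x_{t-1},x_t)-m_t$, and the fitted array $\hat F$ minimises $\mathcal R$. Approximating $\theta_0$ in $\Theta_n$, and in Case L rounding the true path to $\mathcal X_p$, gives a candidate $F^*$ with $\|F^*\|_F^2\le Cnp\delta^2$.

By Lemma B.1 and Jensen's inequality,
$$E\max_{(\theta,x)}\{c_1\|F\|_F^2-\kappa\mathcal R(F)\}\le\log\mathcal S,\qquad \mathcal S=\sum_{(\theta,x)}e^{-c_1\|F\|_F^2}.$$
Since $\mathcal R(\hat F)\le\mathcal R(F^*)$, it follows that $c_1E\|\hat F\|_F^2\le\log\mathcal S+Cnp\delta^2$.

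In both cases $\delta^{2+d/s}\ge1/n$ and $\delta^{2+q/r}\ge1/(np)$. Therefore
$$\log|\Theta_n|\le C(p\delta^{-d/s}+\delta^{-q/r})\le Cnp\delta^2.$$
This settles Case O, where $\mathcal S\le|\Theta_n|$.

In Case L, fix $\theta$ and let $x^\theta$ be a path minimising $\|F\|_F$, with array $F^\theta$. For any other path, $\|F-F^\theta\|_F\le2\|F\|_F$. Summing (A4) over $j$ then gives
$$\|F\|_F^2\ge cp\sum_{t=0}^N|x_t-x_t^\theta|^2-Cp.$$
Also, $\sum_{x\in\mathcal X_p}e^{-cp|x-x'|^2}\le C$ for every $x'$. Hence $\log\mathcal S\le\log|\Theta_n|+Cp+Cn\le Cnp\delta^2$. ∎

We now pass from the sample to a new date. For paths $\omega=(x_0,\dots,x_{L+1})$ and $\omega'=(x'_0,\dots,x'_{L+1})$, define
$$D_\theta(\omega,\omega')^2=\sum_{t=1}^{L+1}\rho^{L+1-t}\,|m_{\theta_0}(x_{t-1},x_t)-m_\theta(x_{t-1}',x_t')|_p^2 .$$
This quantity is bounded. Moving every point of either path by at most $u$ changes $D_\theta$ by at most $Cu$.

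Let $\mathcal X'=\mathcal X\cap n^{-1}\mathbb Z^q$ and $\mathcal W=(\mathcal X')^{L+2}$. For $\omega\in\mathcal W$, put
$$f_\theta(\omega)=D_\theta(\omega,\omega)\ \text{ in Case O},\qquad f_\theta(\omega)=\min_{\omega'\in\mathcal W}D_\theta(\omega,\omega')\ \text{ in Case L}.$$

The following lemma is the central step. Its form is that of the low-noise bounds of Srebro, Sridharan and Tewari (2010), and its use of a random projection follows an idea of Arriaga and Vempala (2006). The projection appears only in the proof.

**Lemma B.3.** *Let $Q$ be any law on $\mathcal W$, and let $Q_J$ be the empirical law of $J\ge cn/\log^2n$ independent draws from $Q$. Then*
$$E\max_{\theta\in\Theta_n}\{Qf_\theta^2-CQ_Jf_\theta^2\}\le C\delta^2 .$$

**Proof of Lemma B.3.** Fix a scale $u\in[\delta,C]$.

**(a) Approximation.** Fix a $u$-net $\mathcal G$ of the maps $\psi$ allowed by (A1), with $\log|\mathcal G|\le Cu^{-q/r}$. Fix also a partition of $\mathcal Z$ into cubes of side comparable to $u^{1/s}$.

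For a given $\theta$, choose $\bar\psi\in\mathcal G$ within $u$ of $\psi$, and let $\bar\Psi$ be the piecewise Taylor polynomial of $\Psi$. It has at most $Cu^{-d/s}$ coefficient vectors in $\mathbb R^p$, all with bounded entries. The resulting function $\bar m$ satisfies $|\bar m-m_\theta|_p\le Cu$ everywhere.

**(b) Projection.** Consider the origin, these coefficient vectors, and the vectors $\bar m(x,x')$ and $m_{\theta_0}(x,x')$ for $x,x'\in\mathcal X'$. There are at most $n^C$ of them.

Let $G$ be a $k_0\times p$ matrix of independent $N(0,1/(k_0p))$ variables, independent of the draws, with $k_0=\lceil C\log n\rceil$. By the lemma of Johnson and Lindenstrauss (1984), with probability at least $1/2$,
$$\tfrac12|v-v'|_p\le|G(v-v')|\le2|v-v'|_p$$
for all pairs of these vectors. In that event call $G$ *good for $\theta$*.

If $G$ is good for $\theta$, then $G\bar\Psi$ is a piecewise polynomial with at most $Ck_0u^{-d/s}$ bounded scalar coefficients. Round them to multiples of $u/k_0$, which changes the function by at most $Cu$. The rounded function $\Upsilon$ belongs to a fixed finite set $\mathcal U$ with $\log|\mathcal U|\le Cu^{-d/s}\log^2n$.

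For any $(\Upsilon,\bar\psi)\in\mathcal U\times\mathcal G$, define $f^G_{\Upsilon,\bar\psi}$ in the same way as $f_\theta$, but with the distances
$$\big|Gm_{\theta_0}(x_{t-1},x_t)-\Upsilon(\bar\psi(x'_{t-1}))(1,x_t'^T)^T\big|.$$
When $G$ is good for $\theta$, the pair constructed above satisfies
$$\tfrac12f_\theta-C_0u\le f^G_{\Upsilon,\bar\psi}\le2f_\theta+C_0u\quad\text{on }\mathcal W.$$
Put $C_1=4+4C_0$. The set $S^G_{\Upsilon,\bar\psi}=\{f^G_{\Upsilon,\bar\psi}>(2+C_0)u\}$ then contains $\{f_\theta>C_1u\}$ and is contained in $\{f_\theta>u\}$.

**(c) Counting.** For a fixed set $S$,
$$E\exp[J\{Q(S)/2-Q_J(S)\}]=e^{JQ(S)/2}\{1-(1-e^{-1})Q(S)\}^J\le1.$$
Let $\Xi_G$ be the maximum of $\{Q(S)-2Q_J(S)\}_+$ over the sets $S^G_{\Upsilon,\bar\psi}$. By Jensen's inequality,
$$E(\Xi_G|G)\le2J^{-1}\log(1+|\mathcal U||\mathcal G|).$$
For each $\theta$ and each sample, the quantity $\{Q(f_\theta>C_1u)-2Q_J(f_\theta>u)\}_+$ is at most $\Xi_G$ whenever $G$ is good for $\theta$. It is therefore at most twice the average of $\Xi_G$ over $G$, and this bound does not depend on $\theta$. Thus
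$$E\max_\theta\{Q(f_\theta>C_1u)-2Q_J(f_\theta>u)\}_+\le CJ^{-1}(u^{-d/s}\log^2n+u^{-q/r}).$$

**(d) Integration.** We have $Qf^2=C_1^2\int_0^\infty2u\,Q(f>C_1u)\,du$, and the integrand vanishes for $u>C$. Treating $u\le\delta$ trivially gives
$$E\max_\theta\{Qf_\theta^2-2C_1^2Q_Jf_\theta^2\}\le C\delta^2+\frac CJ\int_\delta^C(u^{1-d/s}\log^2n+u^{1-q/r})\,du .$$
If $d/s>2$, the first term of the integral contributes at most $C\delta^2\cdot\delta^{-d/s}n^{-1}\log^4n\le C\delta^2\delta_0^2\log^4n\le C\delta^2$. If $q/r>2$, the second contributes at most $C\delta^2\cdot\delta^{-q/r}/J\le C\delta^2$. A term whose ratio is at most $2$ contributes at most $Cn^{-1}\log^5n\le C\delta_0^2$. ∎

We need one consequence of (A3). Let $\xi$ be a function of $\{X_i:i\ge t+j\}$ that takes at most $k$ values. Then
$$\tfrac12\sum_vE\big|\Pr(\xi=v|X_i,i\le t)-\Pr(\xi=v)\big|\le k\,\alpha(j).\tag{B.1}$$
So $\xi$ is within total variation distance $k\alpha(j)$ of being independent of $\{X_i:i\le t\}$. The errors may be added to the conditioning variables, since they are independent of the factors.

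**Lemma B.4.** *There is a path $x^*_{n-L},\dots,x^*_{n+1}$, depending only on $\hat\theta$ and the factors, such that $m_t^*=m_{\hat\theta}(x_{t-1}^*,x_t^*)$ satisfies*
$$E\sum_{t=n-L+1}^{n+1}\rho^{n-t}|m_t^*-m_t|_p^2\le C\delta^2.$$
*It is the true path in Case O, and it takes values in $\mathcal X_p$ in Case L.*

**Proof of Lemma B.4.** Let $\omega_t$ be $(X_{t-L},\dots,X_{t+1})$ rounded to $\mathcal W$, and let $Q$ be its law. Since $\log|\mathcal W|\le C\log^2n$, we can choose $j_n=\lceil C\log^2n\rceil$ with $|\mathcal W|\alpha(j_n-L-1)\le n^{-2}$. Put $J=\lfloor(N-L)/j_n\rfloor$.

For each $0\le i<j_n$, consider the subsample $\{\omega_{L+i+jj_n}:0\le j<J\}$. By (B.1), its law is within $1/n$ of $Q^{\otimes J}$. Apply Lemma B.3 to each subsample and average over $i$. This gives
$$E\,Qf_{\hat\theta}^2\le\frac CnE\sum_{t=L}^{N-1}f_{\hat\theta}(\omega_t)^2+C\delta^2.$$
Using the rounded fitted path as $\omega'$, we have
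$$f_{\hat\theta}(\omega_t)^2\le2\sum_{i=t-L+1}^{t+1}\rho^{t+1-i}|\hat m_i-m_i|_p^2+Cn^{-2}.$$
Lemma B.2 now yields $E\,Qf_{\hat\theta}^2\le C\delta^2$.

The estimator $\hat\theta$ depends on the factors only up to time $N$. A second use of (B.1) therefore gives $Ef_{\hat\theta}(\omega_n)^2\le C\delta^2$. In Case L, take the path that attains $f_{\hat\theta}(\omega_n)$ and round it to $\mathcal X_p$, at a cost of $C/p$. In Case O, take the true path, at a cost of $C/n^2$. ∎

**Lemma B.5.** $E\sum_{t=n-L+1}^n\rho^{n-t}|\hat m_t-m_t|_p^2+E|\hat x_n-x_n^*|^2\le C\delta^2$.

**Proof of Lemma B.5.** In Case O this is Lemma B.4, so consider Case L. Write $\|v\|_\rho^2=\sum_{t=n-L+1}^n\rho^{n-t}|v_t|_p^2$, with inner product $\langle\cdot,\cdot\rangle_\rho$. Apply (A4) to $\hat\theta$ from the date $n-L$. Since $\lambda<\rho$ and $\rho^L\le1/n$,
$$\sum_{t=n-L}^n\rho^{n-t}|\hat x_t-x_t^*|^2\le C\|\hat m-m^*\|_\rho^2+C/n.\tag{B.2}$$

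For a constant $\varepsilon\in(0,1)$ and $v_t^*=(x_{t-1}^*,x_t^*)$, put
$$\zeta_t=\max_{v\in\mathcal X_p^2}\big\{2\langle\epsilon_t,m_{\hat\theta}(v)-m_t^*\rangle_p-\varepsilon|v-v_t^*|^2\big\}.$$
Condition on the factors, the errors up to time $N$, and the absolute values of all the errors. This fixes $\hat\theta$ and $x^*$, while the signs of $\epsilon_t$ remain independent and uniform.

Every entry of $m_{\hat\theta}(v)-m_t^*$ is at most $C|v-v_t^*|$ in absolute value. Let $S_t=1+|\epsilon_t|_p^2$ and $\kappa_t=c\varepsilon p/S_t$. For small $c$, Hoeffding's lemma bounds the conditional expectation of $e^{\kappa_t\zeta_t}$ by
$$\sum_{v\in\mathcal X_p^2}e^{-\kappa_t\varepsilon|v-v_t^*|^2/2}\le(C_\varepsilon S_t)^q.$$
Since $ES_t^2\le C$, Jensen's inequality gives $E\zeta_t\le C_\varepsilon/p$.

By the definition of (2.2),
$$\|\hat m-m\|_\rho^2\le\|m^*-m\|_\rho^2+2\langle\epsilon,\hat m-m^*\rangle_\rho.$$
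Combining this with the definition of $\zeta_t$ and with (B.2),
$$\|\hat m-m^*\|_\rho^2\le4\|m^*-m\|_\rho^2+2\sum_t\rho^{n-t}\zeta_t+C\varepsilon\big(\|\hat m-m^*\|_\rho^2+1/n\big).$$
Choose $\varepsilon$ so that $C\varepsilon\le1/2$. Lemma B.4 then gives $E\|\hat m-m^*\|_\rho^2\le C\delta^2$, and (B.2) finishes the proof. ∎

**Proof of Theorem 1.** By Lemmas B.4 and B.5 and the Lipschitz property,
$$E|m_{n+1}-\hat g-\hat\Phi x_{n+1}^*|_p^2\le C\delta^2.\tag{B.3}$$
Hence $E|(I-\hat P)(m_{n+1}-\hat g)|_p^2\le C\delta^2$. Write $\Phi=\Phi(Z_{n+1})$. Since $\hat P$ and $\hat g$ are $\mathcal F_n$-measurable,
$$E\{|(I-\hat P)(m_{n+1}-\hat g)|_p^2\,|\,\mathcal F_n\}=|(I-\hat P)(\mu-\hat g)|_p^2+p^{-1}\operatorname{tr}\{(I-\hat P)\Phi\Sigma_x\Phi^T\}.$$
By (A2) and (A3), $\Phi\Sigma_x\Phi^T\succeq pM^{-2}P$. Both projections have rank $q$, so $\operatorname{tr}\{(I-\hat P)P\}=\|\hat P-P\|_F^2/2$. Therefore
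$$E\big\{\|\hat P-P\|_F^2+|(I-\hat P)(\mu-\hat g)|_p^2\big\}\le C\delta^2.\tag{B.4}$$
The first claim follows, because $|\hat a-a|_p\le|(I-\hat P)(\mu-\hat g)|_p+\|\hat P-P\|\,|\mu|_p$.

In Case O, $x^*_{n+1}=X_{n+1}$. By (A3), the conditional second moment matrix of $(1,X_{n+1}^T)^T$ is at least $cI$. The second claim therefore follows from (B.3). ∎

## Appendix C: Proof of Theorem 2

Choose disjoint groups of assets $G_0,\dots,G_q$, each of size $p_0=\lfloor p/(q+1)\rfloor$, with indicator vectors $\mathbf 1_0,\dots,\mathbf 1_q$. Take $g=0$, standard normal errors, i.i.d. uniform factors, and
$$\Phi(z)=(\mathbf 1_1+h(z),\ \mathbf 1_2,\dots,\mathbf 1_q).\tag{C.1}$$
Here $h(z)$ is supported on $G_0$ and has entries in $[0,1/4]$. The averages of the common component over $G_1,\dots,G_q$ equal the factors. Thus (A2)–(A4) and (B1) hold for large $M$.

Write $h=h(Z_{n+1})$ and $v(h)=(I-P)\mathbf 1$. Then $v(h)$ equals $1-\chi$ on $G_1$ and $1-\chi h_k$ on $G_0$, where
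$$\chi=\frac{p_0+\sum h_k}{p_0+\sum h_k^2}\in[1,5/4].$$
It follows that
$$|h-h'|_p\le C|v(h)-v(h')|_p,\qquad v_k(h)\ge1/2\ \text{ for }k\in G_0.\tag{C.2}$$
Given $\tilde P$, choose $\tilde h$ with $v(\tilde h)$ nearest to $(I-\tilde P)\mathbf 1$. Then $|\tilde h-h|_p\le C\|\tilde P-P\|_F$.

**Proof of Theorem 2(I).** It suffices to bound the error in forecasting $h$ from below, one term of $\delta_*$ at a time. For a partition into equal cubes, let $\varphi_j$ be a rescaled copy of a fixed smooth bump supported in cube $j$. It takes values in $[0,1]$ and equals one on half of the cube. The variables $\xi$ below are independent fair bits, and $c_2$ is a small constant. In (a) and (b) the factors are observed, so those bounds apply to both cases.

**(a) The term $\delta_0$.** Let $\psi(x)=(x_1,\dots,x_d)$. Divide $\mathcal Z$ into $K^d$ cubes, with $K=\lceil n^{1/(2s+d)}\rceil$, and put
$$h_k(z)=c_2K^{-s}\sum_j\xi_{kj}\varphi_j(z),\qquad k\in G_0.$$
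Let $j$ be the cube containing $Z_{n+1}$. With probability at least $1/4$, we have $\varphi_j(Z_{n+1})=1$ and at most $2nK^{-d}$ of $Z_1,\dots,Z_n$ lie in that cube.

Condition on factors with this property. Changing one bit $\xi_{kj}$ changes the law of the data by a Kullback–Leibler divergence of at most $c_2^2nK^{-2s-d}\le c_2^2$. By Pinsker's inequality, each such bit is guessed wrongly with probability at least $1/4$. Hence at least one eighth of them are wrong with probability at least $1/7$. Applying this to the guesses obtained by thresholding $\tilde h$ gives $|\tilde h-h|_p\ge c\delta_0$ with probability at least $1/28$.

**(b) The terms involving $r$.** Let $h(z)=(1+z_1)\mathbf 1_0/8$. Divide $\mathcal X$ into $K^q$ cubes, with
$$K=\big\lceil\min\{(np)^{1/(2r+q)},(2n)^{1/q}\}\big\rceil.$$
Put $\psi_1(x)=c_2K^{-r}\sum_j\xi_j\varphi_j(x)$, and let the other components of $\psi$ vanish. Let $j$ be the cube containing $X_n$. With probability at least $1/4$, we have $\varphi_j(X_n)=1$ and fewer than $2nK^{-q}$ of $X_0,\dots,X_{n-1}$ lie in that cube.

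If the first term attains the minimum, changing $\xi_j$ gives a divergence of at most $Cc_2^2npK^{-2r-q}\le Cc_2^2$. If the second does, the cube contains no earlier point and the divergence is zero. Either way, $\xi_j$ is guessed wrongly with conditional probability at least $1/4$. The error is then at least $cK^{-r}\ge c\{(np)^{-r/(2r+q)}+n^{-r/q}\}$.

**(c) The term $p^{-1/2}$ in Case L.** Take $h$ as in (b) and $\psi$ as in (a). Reveal all the factors except $z=X_{n1}$, which is the first component of $Z_{n+1}$. The data then reduce to $y=z+\varsigma\eta$, where $\eta$ is standard normal and $\varsigma\ge p^{-1/2}$ is known. Let $f_\varsigma$ be the $N(0,\varsigma^2)$ density. Since $z$ is uniform on $[-1,1]$, every estimator $\tilde z$ satisfies
$$\Pr(|\tilde z-z|\le u)\le u\int\sup_{|z'|\le1}f_\varsigma(y-z')\,dy\le2u\sqrt p.\tag{C.3}$$
Take $u=p^{-1/2}/4$.

Each bound holds on average over a prior, and hence for some model. The largest of the three proves (I). ∎

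**Proof of Theorem 2(II).** Let $\psi(x)=x$, and let the $X_t$ be i.i.d. uniform on $[-1,-1/2]\cup[1/2,1]$. In (C.1) take a smooth $h$ that is $0$ for $z\le-1/2$ and $\mathbf 1_0/4$ for $z\ge1/2$. Put $g(z)=7z\Phi(z)$, so that
$$m_t=(X_t+7X_{t-1})\Phi(X_{t-1}).$$

Translate $X_{n-j}$ by $\frac32(-1/7)^j$ for $0\le j\le n$. Let $\mathcal E$ be the event that $X_n<0$ and that each earlier $X_{n-j}$ stays in its own interval under this translation. Then
$$\Pr(\mathcal E)\ge\tfrac12\Big(1-3\sum_{j\ge1}7^{-j}\Big)=\tfrac14.$$
The translation maps $\mathcal E$ onto a disjoint event and preserves probability. It leaves $m_1,\dots,m_n$ unchanged. It also changes the sign of $X_n$, and so moves $P$ by a fixed distance. A forecast is the same at a point of $\mathcal E$ and at its image, so it errs by at least half that distance at one of the two. ∎

## Appendix D: Proof of Theorem 3

**Lemma D.1.** *For $t>t_0$, let $\tilde\epsilon_{kt}$ solve (1.2) with the same innovations, and with $\epsilon$ and $\sigma$ set to zero up to time $t_0$. For each $\nu'\in[2,\nu)$,*
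$$\|\epsilon_{kt}-\tilde\epsilon_{kt}\|_{L^{\nu'}}\le Ce^{-c(t-t_0)}.$$
*Every monomial of degree less than $\nu/2$ in $\epsilon_{kt},\dots,\epsilon_{k,t-2l}$ has geometrically decaying autocovariances.*

**Proof of Lemma D.1.** We have $0\le\tilde\sigma_{kt}\le\sigma_{kt}$. By (1.2), $d_t=E(\sigma_{kt}^2-\tilde\sigma_{kt}^2)$ satisfies $d_t\le\lambda\max_{1\le i\le l}d_{t-i}$, so it decays geometrically. Also, $E(\epsilon_{kt}-\tilde\epsilon_{kt})^2\le d_t$ and $|\epsilon_{kt}-\tilde\epsilon_{kt}|\le|\epsilon_{kt}|$. Interpolation between $L^2$ and $L^\nu$ gives the first claim.

By Hölder's inequality, a monomial is geometrically close in $L^2$ to its restarted version. That version is independent of $\mathcal F_{t_0}$, which gives the second claim. ∎

**Proof of Theorem 3.** **(a) Approximation.** Partition $\mathcal Z$ into a number of cubes equal to a small multiple of $R$. The Taylor coefficients of $\Psi$ on these cubes span a subspace of $\mathbb R^p$ of dimension at most $R$. Every column of $\Psi(z)$ is within $CR^{-s/d}\le C\delta_0$ of this subspace in $|\cdot|_p$.

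Since $r\le s$, the entries of $\Psi\circ\psi$ are $r$-smooth up to a constant. Project its piecewise Taylor polynomial on the subspace. This gives a matrix $B^*$ of rank at most $R$ with
$$\sup_x\,p^{-1/2}\|B^*\{\mathbf e(x)\otimes I\}-\Psi(\psi(x))\|_F\le C\delta_0.\tag{D.1}$$

**(b) Fit in the sample.** Let $\mathbf E=(\epsilon_1,\dots,\epsilon_N)$. Let $\Pi$ be the projection on the row space of $W$, which has rank at most $D=CK^q$. As in Bunea, She and Wegkamp (2011), we use the fact that $\tilde BW$ is the best rank-$R$ approximation of $(Y_1,\dots,Y_N)\Pi$. Since $(\tilde B-B^*)W$ has rank at most $2R$, comparison with $B^*W$ gives
$$\|(\tilde B-B^*)W\|_F\le C\sqrt{np}\,\delta_0+2\sqrt{2R}\,\|\mathbf E\Pi\|.$$

Given the factors, the rows $\xi_k$ of $\mathbf E\Pi$ are independent, with second moment matrices at most $C\Pi$. By the symmetry of the signs and Lemma D.1,
$$\operatorname{var}|\xi_k|^2=\operatorname{var}\Big(\sum_t\Pi_{tt}\epsilon_{kt}^2\Big)+2\sum_{t\ne t'}\Pi_{tt'}^2E\epsilon_{kt}^2\epsilon_{kt'}^2\le CD.$$
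Hence $E\max_k|\xi_k|^2\le C(D+\sqrt{pD})$.

For independent positive semidefinite $D\times D$ matrices $T_k$, Tropp (2016) shows that
$$E\Big\|\sum T_k\Big\|\le2\Big\|\sum ET_k\Big\|+C\log(2D)\,E\max_k\|T_k\|.$$
Apply this to $T_k=\xi_k\xi_k^T$ on the range of $\Pi$. Since $p\ge K^q\log^2n$, we obtain $E\|\mathbf E\Pi\|^2\le Cp$. Consequently
$$E\|(\tilde B-B^*)W\|_F^2\le Cnp\delta_0^2.\tag{D.2}$$

**(c) The new date.** The matrix $WW^T/N$ is block diagonal, with one block of fixed size for each cube. By (A3) and the density bound, each block has expectation at least $c_3I$ for a constant $c_3>0$.

Each entry of a block averages terms that are bounded by $CK^q$ and have second moment at most $CK^q$. Their covariances at lag $i$ are at most $C\min(K^q,K^{2q}\lambda^i)$. The variance of the entry is therefore at most $CK^qn^{-1}\log n$, which tends to zero because $q/r<(2s+d)/s$. Call a cube *regular* if its block is at least $c_3I/2$. Each cube is regular with probability $1-o(1)$, uniformly.

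By (B.1), up to an event of probability $o(1)$, we may treat the cube $j$ containing $X_n$ as independent of the data up to time $N$. It is then regular with probability $1-o(1)$. Let $\tilde B_j$ and $B_j^*$ be the columns belonging to cube $j$. Then
$$\|(\tilde B-B^*)\{\mathbf e(X_n)\otimes I\}\|_F^2\le CK^q\|\tilde B_j-B_j^*\|_F^2.$$
Each cube has probability at most $CK^{-q}$. The mean of the right side over the regular cubes is thus at most $CN^{-1}\|(\tilde B-B^*)W\|_F^2$. The theorem follows from (D.1) and (D.2). ∎

## Appendix E: Proof of Theorem 4

**Lemma E.1.** $E\,p^{-1}\sum_k(\hat\sigma_k^{-2}-\sigma_{k,n+1}^{-2})^2\le C\delta^2$.

**Proof of Lemma E.1.** Put $\Delta_k^2=N^{-1}\sum_{t\le N}(\hat\epsilon_{kt}-\epsilon_{kt})^2$, and recall that $|\hat\epsilon_{kt}-\epsilon_{kt}|\le b$. By the Cauchy–Schwarz inequality, replacing the errors by the residuals changes the sample moments by at most
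$$C\Delta_k\Big(1+N^{-1}\sum_{t\le N}\epsilon_{kt}^6\Big)^{1/2}.$$
By Lemma D.1, the average of $\epsilon_{kt}^6$ exceeds $C$ with probability at most $C/n$. By the same lemma, the sample moments of the true errors have mean squared error at most $C/n$. Since $\Lambda$ is convex and bounded, (B2) gives $E|\hat\vartheta_k-\vartheta_k|^2\le CE\Delta_k^2+C/n$. By Lemma B.2, the average of this bound over $k$ is at most $C\delta^2$.

The coefficients $c_j$ are given by
$$c_0=\frac{\alpha_0}{1-\sum_i\gamma_i},\qquad\sum_{j\ge1}c_jz^j=\frac{\sum_{i\ge1}\alpha_iz^i}{1-\sum_i\gamma_iz^i}.$$
For complex $|z|\le1/\rho$, the last denominator has modulus at least $1-\sqrt\lambda$. Cauchy's estimates give $0\le c_j\le C\rho^j$ and $|\nabla c_j|\le C\rho^j$ on $\Lambda$.

Let $\check\sigma_k$ be $\hat\sigma_k$ computed with the true errors in place of the residuals in the sum over $j$. By the triangle inequality in a weighted Euclidean norm,
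$$(\hat\sigma_k-\check\sigma_k)^2\le C\sum_{j=1}^L\rho^j(\hat\epsilon_{k,n+1-j}-\epsilon_{k,n+1-j})^2.$$
By Lemma B.5, its mean, averaged over $k$, is at most $C\delta^2$. Next,
$$|\check\sigma_k^2-\sigma_{k,n+1}^2|\le C|\hat\vartheta_k-\vartheta_k|\Big(1+\sum_{j=1}^L\rho^j\epsilon_{k,n+1-j}^2\Big)+C\sum_{j>L}\rho^j\epsilon_{k,n+1-j}^2.$$
The last term has $L^2$ norm at most $C/n$. In the first term, replace the errors by those restarted at $t_0=N$, which are independent of $\hat\vartheta_k$. By Lemma D.1, this costs at most $Ce^{-cn}$ in $L^2$. Hence
$$E(\check\sigma_k^2-\sigma_{k,n+1}^2)^2\le CE|\hat\vartheta_k-\vartheta_k|^2+C/n.$$
All the variances involved are at least $1/M$, so the lemma follows. ∎

**Proof of Theorem 4(I).** Put $H=\Sigma_0^{-1}$, $\Phi=\Phi(Z_{n+1})$ and $\bar\sigma^2=p^{-1}\operatorname{tr}\Sigma_0=O_P(1)$. For a vector $v$ with bounded entries, the Cauchy–Schwarz inequality gives $|v|_p^4\le C\bar\sigma^2v^THv/p$. Together with (A2) and (C1), this shows that $\Phi^TH\Phi/p$ and $(A,\Phi)^TH(A,\Phi)/p$ have inverses of order $O_P(1)$. The same is then true of the Schur complement $A^T\Omega(H,\Phi)A/p$.

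By Woodbury's identity,
$$\Sigma^{-1}=H-H\Phi(\Sigma_x^{-1}+\Phi^TH\Phi)^{-1}\Phi^TH.$$
Since $\|\Sigma_x^{-1}\|\le M$, it follows that $\|\Sigma^{-1}-\Omega(H,\Phi)\|=O_P(1/p)$.

Let $\Phi^\dagger=\hat P\Phi$. By (A2), it equals $\hat\Phi$ times a bounded $q\times q$ matrix, so its entries are bounded. By (B.4), $p^{-1/2}\|\Phi^\dagger-\Phi\|_F=O_P(\delta)$. With probability tending to one it has the same column space as $\hat\Phi$, and then $\hat\Omega=\Omega(\hat H,\Phi^\dagger)$.

By Lemma E.1, uniformly in vectors $v$ with bounded entries and in all $v'$,
$$|\hat Hv'-Hv|_p\le M|v'-v|_p+O_P(\delta).$$
Apply this to each factor in the definition of $\Omega$. We obtain $\|\hat\Omega-\Omega(H,\Phi)\|_*=O_P(\delta)$, which proves the bound for $\Sigma^{-1}$.

Finally, $\hat\Omega\hat P=0$ and $\|\hat\Omega\|\le M$, so (B.4) gives $|\hat\Omega(\hat g-\mu)|_p=O_P(\delta)$. Let $\hat A$ be $A$ with $\hat g$ in place of $\mu$. Both matrices have bounded entries, so
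$$p^{-1/2}\|\hat\Omega\hat A-\Sigma^{-1}A\|_F+p^{-1}\|\hat A^T\hat\Omega\hat A-A^T\Sigma^{-1}A\|=O_P(\delta+1/p).$$
Substitution in the formula for $w$ completes the proof. ∎

**Proof of Theorem 4(II).** In model (C.1), $\Sigma=I+\Phi\Phi^T/3$. Thus $\Sigma^{-1}\succeq I-P$ and $\|\Sigma^{-1}-(I-P)\|\le C/p$. Up to $C/p$ in $|\cdot|_p$, the vector $\Sigma^{-1}\mathbf 1$ equals $v(h)$, and $pw$ equals $v(h)/|v(h)|_p^2$.

By (C.2), $c\le|v(h)|_p\le1$, and on this set the map $v\mapsto v/|v|_p^2$ has a Lipschitz inverse. A forecast of either object with error $u$ therefore yields a forecast of $h$ with error at most $C(u+1/p)$. The bounds of Appendix C now apply. ∎

**Proof of Theorem 4(III).** Use the model in part (c) of Appendix C. By the preceding proof and (C.2), we have $w^T\Sigma w\le C/p$, and $\mathbf 1_0^Tw\ge c$ for large $p$. Also $|\Phi^Tw|\le C/p$, because $\Phi^T\Sigma^{-1}=(I+\Phi^T\Phi/3)^{-1}\Phi^T$.

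If $\mathbf 1^T\tilde w=1$, then
$$\tilde w^T\Sigma\tilde w-w^T\Sigma w=|\tilde w-w|^2+|\Phi^T(\tilde w-w)|^2/3.$$
Suppose that this is at most $\varepsilon^2w^T\Sigma w$, where $\varepsilon$ is a small constant and $p\ge\varepsilon^{-2}$. Then $\mathbf 1_0^T\tilde w\ge c/2$, and the first component of $\Phi^T\tilde w$ satisfies
$$\big|\mathbf 1_1^T\tilde w+(1+z)\,\mathbf 1_0^T\tilde w/8\big|\le C\varepsilon p^{-1/2}.$$
The estimator $\tilde z=-1-8\,\mathbf 1_1^T\tilde w/\mathbf 1_0^T\tilde w$ is therefore within $C\varepsilon p^{-1/2}$ of $z$. By (C.3), this happens with probability at most $C\varepsilon$. Choosing $\varepsilon$ with $C\varepsilon\le1/2$ completes the proof. ∎
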